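# Optimistic Planning in Ergodic Constrained MDPs Needs Nearly Quadratically Many Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size of the program that an optimistic agent solves in an ergodic constrained Markov decision process (CMDP) with $S$ states and $A$ actions. Agarwal, Bai and Aggarwal (2022) observe that posterior sampling plans with $SA$ variables, against $S^2A$ for optimism. We prove that reformulating the optimistic problem cannot close this gap. For a rapidly mixing two-action CMDP with typical data and $\ell_1$ confidence sets, every exact linear formulation has $\Omega(S^2)$ inequalities. A formulation with $m\ge S^3$ inequalities needs $\Omega(S+S^2/\log m)$ variables, and this trade-off is tight. The bound on variables also holds for second-order cone and exponential cone programs. For linear programs it survives polynomially small errors and extends to Bernstein intervals. The separation also has a limit: optimism over a larger set needs only $SA+S$ variables and has $\tilde O(T_MS\sqrt{AT})$ regret and constraint violation, where $T_M$ is the mixing time.

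## 1 Introduction

Consider a machine with many operating modes, each of which can end in any of a long list of rare faults. A controller must maximize output while keeping average repair costs within a budget, and it learns the fault rates from its own observations. An optimistic controller plans for the most favorable rates that the data allow. The usual linear program (LP) for this plan has one variable for every state, action and next state.

Agarwal, Bai and Aggarwal (2022) propose CMDP-PSRL, which instead plans for one model drawn from a posterior. Besides stating a regret bound of $\tilde O(T_MS\sqrt{AT})$, they present the reduction from $S^2A$ to $SA$ variables as a main benefit of their method.

That comparison is between two particular programs. Only $SA$ numbers in the optimistic program determine the policy, and the rest are auxiliary. Auxiliary variables of this kind can sometimes be almost entirely removed. For example, the usual description of the permutahedron uses $n^2$ flow variables, yet $O(n\log n)$ variables and inequalities suffice (Goemans, 2015).

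We ask how far the comparison can be strengthened, and obtain three answers.

- **It holds against every exact linear formulation, and against the usual conic ones.** With polynomially many constraints, optimism needs $\Omega(S^2/\log S)$ variables. With $O(S)$ variables it needs $2^{\Omega(S)}$ constraints (Theorems 1 and 2).
- **This trade-off is tight** for every fixed number of actions (Theorem 3).
- **It does not hold against all optimistic algorithms.** A relaxation with $SA+S$ variables attains the regret rate above (Theorem 4).

Our lower bounds concern the size of a formulation, not running time or regret. They determine the dependence on $S$ and leave a factor of $A$ open.

## 2 Related Work

Optimism over $\ell_1$ balls was analyzed by Jaksch et al. (2010). Rosenberg and Mansour (2019) and Jin et al. (2020) write confidence sets as constraints on state–action–state flows, using $\ell_1$ balls and Bernstein intervals respectively. Efroni et al. (2020), Singh et al. (2020) and Chen et al. (2022) optimize over confidence sets in CMDPs. Provodin et al. (2024) again motivate posterior sampling by the cost of this step. The only earlier lower bound we know for the size of these programs is the dimension bound, which has order $SA$.

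Reward bonuses avoid flow variables in episodic problems (Efroni et al., 2020; Brantley et al., 2020), and Neu and Pike-Burke (2020) relate bonuses to optimistic models by duality. Theorem 4 is an average-reward result in the same spirit. We include it to mark the limit of the lower bound and claim no new regret rate.

Lower bounds for LPs with auxiliary variables begin with Yannakakis (1991). Our count of inequalities uses the standard fooling-set method (see Fiorini et al., 2013). Fooling sets of size quadratic in the rank were first constructed by Friesen et al. (2015).

These tools count constraints. Bounding the number of variables when many constraints are allowed needs a different argument, which is our main technical contribution. For nonlinear constraints we use the factorization viewpoint of Gouveia et al. (2013). We also use the observation of Averkov (2019) and Saunderson (2020) that faces of simple cones are generated by few points.

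## 3 Problem Formulation

A CMDP has states $\mathcal S$, actions $\mathcal A$ and an unknown kernel $P$. The reward $r$ and the costs $c^1,\dots,c^K$ are known and take values in $[0,1]$. The agent maximizes the long-term average reward subject to thresholds on the long-term average costs.

**Definition 1 (Mixing time).** As in Agarwal et al. (2022), $T_M$ is the largest expected time to travel between two distinct states, over all stationary policies.

**Assumption 1.** $T_M<\infty$, and some stationary policy meets all the thresholds.

Given an empirical kernel $\hat P$, the agent forms a set $\mathcal P(s,a)$ of plausible next-state distributions $q$ for each pair. We consider two standard choices.

- **$\ell_1$ balls:** $\|q-\hat P(\cdot|s,a)\|_1\le\epsilon(s,a)$. Agarwal et al. use the radius $\sqrt{14S\log(2AT)/N(s,a)}$, where $N(s,a)$ is the number of visits.
- **Intervals:** $|q(s')-\hat P(s'|s,a)|\le\beta(s'|s,a)$ for all $s'$. Up to constants, Bernstein intervals from $N$ samples have $\beta=\zeta\sqrt{\hat P}+\zeta^2$, with $\zeta^2$ of order $\log(SAT)/N$.

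**Definition 2 (Optimistic polytope).** $\mathcal D$ is the set of distributions $d$ on $\mathcal S\times\mathcal A$ for which some kernel $P'$ with $P'(\cdot|s,a)\in\mathcal P(s,a)$ satisfies
$$\sum_a d(s',a)=\sum_{s,a}d(s,a)P'(s'|s,a)\qquad\text{for all }s'.\tag{1}$$

An optimistic agent maximizes $\langle r,d\rangle$ over $\mathcal D$, subject to the $K$ linear cost constraints. It then plays $\pi_d(a|s)=d(s,a)/d(s)$, where $d(s)=\sum_ad(s,a)$. The policy is arbitrary where $d(s)=0$.

**Definition 3 (Formulation).** A formulation of a set $\mathcal D$ with $v$ variables and $m$ constraints consists of convex sets $Q_1,\dots,Q_m\subseteq\mathbb R^v$ and an affine map $\Pi$ such that
$$\mathcal D=\Pi(Q_1\cap\dots\cap Q_m).$$
It has *depth* $\ell$ if every strictly increasing chain of nonempty faces of each $Q_g$ has at most $\ell$ members. It is *linear* if every $Q_g$ is a half-space.

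Linear equations are free, since they can be used to eliminate variables. A linear inequality has depth 2, a second-order cone constraint has depth 3, and an exponential cone constraint has depth 4. A semidefinite constraint of order $q$ has depth $q+1$.

The formulation may depend on the data in any way. The definition thus describes programs that are built from the data and then accept the reward and costs as inputs. For one sampled model, the corresponding polytope has a linear formulation with $SA$ variables and $SA$ inequalities.

## 4 The Hard CMDP

Let $S\ge6$, $A\ge2$ and $n=\lfloor S/2\rfloor-1$. The states are *modes* $u_1,\dots,u_n$, *faults* $w_1,\dots,w_n$, two states $s_+$ and $s_-$, and one spare state if $S$ is odd.

The pairs $(u_i,1)$ are *special*, and all other pairs are *ordinary*. Every pair has a *home* state, which receives all probability not assigned elsewhere. For parameters $0<p\le p_0\le1/(20S)$, the kernel is:

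| Pair | To $s_+$ | Rare transitions | Home |
|---|---|---|---|
| special $(u_i,1)$ | $1/20$ | $p$ to each fault | $u_i$ |
| ordinary | $1/20$ | $p_0$ to each state other than $s_+,s_-$ | $s_-$ |

Every pair leads to $s_+$ with probability $1/20$. Hence every policy is within $(19/20)^t$ of stationarity in total variation after $t$ steps. Any target state is reached within two steps with probability at least $p_0/20$, so $T_M\le40/p_0$.

Call $\hat P$ *typical* if $P/2\le\hat P\le3P/2$ entrywise. An entry with $P(s'|s,a)\ge p$, estimated from $N$ samples, violates this with probability at most $2e^{-Np/12}$. So with probability $1-\delta$, whatever the agent does, $\hat P$ is typical at every time $t\le T$ at which all counts are at least $12p^{-1}\log(2S^2AT/\delta)$.

We use two settings, both with typical $\hat P$.

- **Setting L.** For some $0<\epsilon\le1$, take $p_0=1/(20S)$ and $p=\epsilon/(20S)$. The confidence sets are $\ell_1$ balls with any radii in $[\epsilon,1]$. Put $\lambda=p/2$.
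- **Setting B.** Take $p_0=p=1/(100S^2)$. The confidence sets are Bernstein intervals with a common $0<\zeta\le1/(30S)$. Put $\lambda=\zeta/(8S)$.

Setting L has $T_M\le800S$, and it arises during learning. With $\epsilon=T^{-1/2}$ and the radii of Agarwal et al., it holds with high probability from the time every pair has $\tilde O(S\sqrt T)$ samples until time $T$.

## 5 Analysis

We first identify some points of $\mathcal D$ and some inequalities valid on it. The points are indexed by *rows* $(i,j)$, with $1\le i\le n$ and $0\le j\le n$. Rows with the same $i$ form *block* $i$. The inequalities are indexed by *columns* $(W,k)$, with $W\subseteq\{1,\dots,n\}$ and $0\le k\le n$.

**Lemma 1.** *In either setting there exist:*

- *points $d_{ij}\in\mathcal D$ and numbers $x_{ij}\ge p_0/80$;*
- *linear functions $f_{W,k}$, nonnegative on $\mathcal D$, with coefficients in $[-2,2]$;*
- *sequences $0=\Lambda_{i0}<\dots<\Lambda_{in}$ with increments in $[\lambda,3\lambda]$,*

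*such that $f_{W,k}(d_{ij})=x_{ij}\big(G_{W,k}(i,j)+e_{W,k}(i,j)\big)$, where*
$$G_{W,k}(i,j)=\begin{cases}(\Lambda_{ij}-\Lambda_{ik})_+&i\in W,\\ (\Lambda_{ik}-\Lambda_{ij})_+&i\notin W.\end{cases}\tag{2}$$
*The error satisfies $e=0$ in Setting L and $0\le e\le S\zeta^2$ in Setting B.*

*Proof outline.* The point $d_{ij}$ uses the special action only at $u_i$, in a model that suppresses the first $j$ faults. The inequality $f_{W,k}$ bounds the flow into a set containing the modes in $W$ and the first $k$ faults. The most favorable model for this set depends on whether it contains $u_i$, which gives the two cases of (2). Complete proofs of all results are in Appendix A.

Each block of (2) is triangular, and $W$ chooses the orientations of the $n$ triangles independently. This pattern yields our main result.

**Theorem 1.** *In Setting L, every formulation of $\mathcal D$ with $v$ variables, $m$ constraints and depth $\ell$ satisfies*
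$$v+1\ \ge\ \frac{n^2}{\log_2m+(2\ell+1)\log_2S}\qquad\text{and}\qquad v\ge S(A-1).$$
*Every linear formulation also satisfies $m\ge n^2$.*

*Proof outline.* Each $f_{W,k}$ splits into nonnegative affine pieces, one per constraint. A piece that is nonzero in $t$ blocks determines $t$ bits of $W$. The constraints offer few possible supports, so for some $W$ every piece involves only $O(\log m+\ell\log S)$ blocks.

A basis chosen from these pieces has at most $v+1$ members. Every block has rank at least $n$, so it meets at least $n$ basis members. Counting these incidences gives the first bound. The bound on $m$ comes from a fooling set in (2).

For linear formulations, the argument tolerates errors.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Consider Setting L with $\eta=c_0\epsilon S^{-14}$, or Setting B with $\zeta\le c_0S^{-14}$ and $\eta=c_0\zeta S^{-15}$. Let $\mathcal D'$ contain $\mathcal D$ and lie within $\ell_1$ distance $\eta$ of it. Every linear formulation of $\mathcal D'$ satisfies*
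$$v+1\ \ge\ \frac{n(n-1)}{\log_2\big((m+1)(n+1)\big)}.$$

We have not optimized the exponents. In Setting B the MDP does not depend on the sample size. Its exact optimistic problem therefore stays large however much data the agent collects.

## 6 Evaluation of the Lower Bound

We compare Theorem 1 with two constructions. The first describes $\mathcal D$ exactly.

**Theorem 3.** *For any $\ell_1$ balls or intervals and any integer $1\le b\le S$, the polytope $\mathcal D$ has a linear formulation with $O(S^2A/b)$ variables and $O(S^2A\,4^b)$ inequalities.*

For fixed $A\ge2$ and $m\ge S^3$, take $b=\min\{S,\lfloor\frac18\log_2m\rfloor\}$. As $S$ grows, the worst-case number of variables needed with $m$ inequalities is then
$$\Theta\!\left(S+\frac{S^2}{\log m}\right).$$
Taking $b=1$ shows that the worst-case number of inequalities needed is $\Theta(S^2)$.

The second construction replaces the separate $\ell_1$ balls by one shared budget. Let $\mathbf e_s$ be the point mass at $s$, and let $\mathcal D^+$ be the set of distributions $d$ with
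$$\Big\|\sum_{s,a}d(s,a)\big(\hat P(\cdot|s,a)-\mathbf e_s\big)\Big\|_1\le\sum_{s,a}d(s,a)\,\epsilon(s,a).\tag{3}$$
This set contains $\mathcal D$. It has a linear formulation with $SA+S$ variables and $SA+2S+1$ inequalities.

**Theorem 4.** *Let $\iota=\log(2AT)$ and $\epsilon(s,a)=\min\{2,\sqrt{14S\iota/\max(1,N(s,a))}\}$. Start a new epoch when the visits to some pair within the current epoch reach $\max(1,N(s,a))$, with $N$ evaluated at the start of the epoch. In each epoch play $\pi_d$, where $d$ maximizes the reward over $\mathcal D^+$ subject to the cost constraints. Play any stationary policy if this LP is infeasible.*

*Under Assumption 1, the expected regret and the expected positive part of each cumulative constraint violation are $O(T_MS\sqrt{AT\iota})$.*

This algorithm needs neither a Slater constant nor knowledge of $T_M$.

## 7 Conclusion

For a fixed number of actions, the advantage in program size identified by Agarwal, Bai and Aggarwal is a property of the optimistic polytope itself. With polynomially many constraints of bounded depth, reformulation can save a factor of order $\log S$ in variables and no more. The advantage disappears if the agent may enlarge its confidence set as in (3).

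We do not know whether nearly $S^2A$ variables are necessary when $A$ grows with $S$. Our construction also does not cover intervals whose width is the same for all next states, such as those of Singh et al. (2020), or formulations that may inflate the radii by a constant factor.

## References

- M. Agarwal, Q. Bai, V. Aggarwal. Regret guarantees for model-based reinforcement learning with long-term average constraints. UAI, 2022.
- G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 2019.
- K. Brantley et al. Constrained episodic reinforcement learning in concave-convex and knapsack settings. NeurIPS, 2020.
- L. Chen, R. Jain, H. Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. ICML, 2022.
- Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
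- S. Fiorini, V. Kaibel, K. Pashkovich, D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Math.*, 2013.
- M. Friesen, A. Hamed, T. Lee, D. O. Theis. Fooling-sets and rank. *European J. Combin.*, 2015.
- M. Goemans. Smallest compact formulation for the permutahedron. *Math. Program.*, 2015.
- J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.
- G. Neu, C. Pike-Burke. A unifying view of optimism in episodic reinforcement learning. NeurIPS, 2020.
- D. Provodin, M. Kaptein, M. Pechenizkiy. Efficient exploration in average-reward constrained reinforcement learning. ICML, 2024.
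- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- A. Rosenberg, Y. Mansour. Online convex optimization in adversarial Markov decision processes. ICML, 2019.
- J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.*, 2020.
- R. Singh, A. Gupta, N. Shroff. Learning in Markov decision processes under constraints. arXiv:2002.12435, 2020.
- T. Weissman et al. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs, 2003.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *JCSS*, 1991.

## Appendix A: Complete Proofs

### A.1 Auxiliary Lemmas

The first lemma distributes a valid inequality among the constraints.

**Lemma 2.** *Let $Q=\bigcap_{g=1}^mQ_g$ be a nonempty intersection of convex sets. Each $Q_g$ can be replaced by one of its faces, without changing $Q$ or increasing the depth, so that the following holds. Every affine function that is nonnegative on $Q$ and vanishes somewhere on $Q$ is a sum $\sum_g\phi_g$ of affine functions with $\phi_g\ge0$ on $Q_g$.*

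*Proof.* Take a point in the relative interior of $Q$. Replace $Q_g$ by the face that has this point in its relative interior. That face contains $Q$ (Rockafellar, 1970, Theorems 18.1 and 18.2), and its faces are faces of $Q_g$.

When the relative interiors of convex sets share a point, the normal cone of their intersection at any point is the sum of their normal cones (Rockafellar, Corollary 23.8.1). Apply this at a zero $z_0\in Q$ of the function. Its gradient is then $\sum_ga_g$, where $\phi_g(z)=\langle a_g,z-z_0\rangle$ is nonnegative on $Q_g$. ∎

Say that a set of rows *fits* the column $(W,k)$ if $G_{W,k}>0$ on every row of the set.

**Lemma 3.** *For any list of at most $L$ sets of rows, there is a $W$ such that every listed set that fits some column $(W,k)$ meets at most $t=\log_2(L(n+1))$ blocks.*

*Proof.* Fix $k$ and a listed set $R$ that meets more than $t$ blocks. Suppose $R$ fits $(W,k)$ and $(i,j)\in R$. By (2), $j\ne k$, and $i\in W$ exactly when $j>k$. Thus $R$ fits $(W,k)$ for fewer than $2^{n-t}$ sets $W$.

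There are at most $2^t$ choices of $(R,k)$, so fewer than $2^n$ sets $W$ are excluded. ∎

The last lemma is used only for Theorem 4. For a policy $\pi$ with occupancy measure $\mu$ and a function $f$ with values in $[0,1]$, the bias $h$ solves
$$\sum_a\pi(a|s)\big[f(s,a)+\langle P(\cdot|s,a),h\rangle\big]=\langle f,\mu\rangle+h(s).\tag{4}$$
The difference $h(s)-h(s')$ is the expected sum of $f-\langle f,\mu\rangle$ from $s$ until $s'$ is reached. So $h$ has span at most $T_M$. If $f$ is the indicator of a state $s'$, the span is at most $\mu(s')T_M$.

**Lemma 4.** *Suppose the $\ell_1$ balls contain $P$. Let $d\in\mathcal D^+$, and let $\mu$ be the true occupancy measure of $\pi_d$. Then $|\langle f,d-\mu\rangle|\le2T_M\langle\epsilon,\mu\rangle$ for every $f$ with values in $[0,1]$.*

*Proof.* Multiply (4) by $d(s)$ and sum over $s$. This gives
$$\langle f,d-\mu\rangle=\langle h,y\rangle,\qquad y=\sum_{s,a}d(s,a)\big(\mathbf e_s-P(\cdot|s,a)\big).$$
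The entries of $y$ sum to zero, and (3) gives $\|y\|_1\le2\langle\epsilon,d\rangle$. Hence $|\langle f,d-\mu\rangle|\le\operatorname{span}(h)\langle\epsilon,d\rangle$.

Put $\omega=T_M\langle\epsilon,d\rangle$. Taking $f$ to be a state indicator yields $d(s)\le(1+\omega)\mu(s)$, and so $d\le(1+\omega)\mu$. It follows that $\omega/(1+\omega)\le T_M\langle\epsilon,\mu\rangle$. For general $f$, the error is at most $\min(1,\omega)\le2\omega/(1+\omega)$. ∎

### A.2 Proofs of the Main Results

**Proof of Lemma 1.** Let
$$V=\{s_-\}\cup\{u_i:i\in W\}\cup\{w_1,\dots,w_k\}.$$
For each pair, define $\underline q(s,a)$ by the following table. Here $\hat P$ and $\beta$ refer to that pair and are summed over the indicated set.

| | Home in $V$ | Home not in $V$ |
|---|---|---|
| Setting L | $\hat P(V)-\epsilon(s,a)/2$ | $0$ |
| Setting B | $\hat P(V)-\beta(V^c)$ | $\hat P(V)-\beta(V)$ |

Every $q\in\mathcal P(s,a)$ satisfies $q(V)\ge\underline q(s,a)$. Set
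$$f_{W,k}(d)=\sum_{s,a}d(s,a)\big[\mathbf 1\{s\in V\}-\underline q(s,a)\big].$$
Its coefficients lie in $[-2,2]$. If $d$ satisfies (1) with the kernel $P'$, then
$$f_{W,k}(d)=\sum_{s,a}d(s,a)\big[P'(V|s,a)-\underline q(s,a)\big]\ge0.\tag{5}$$

Fix $(i,j)$. Consider the policy that plays action 1 at $u_i$ and action 2 elsewhere. Let $d_{ij}$ be its stationary state–action distribution under the kernel $P'$ defined below, and let $x_{ij}=d_{ij}(u_i,1)$. Unused pairs keep the distribution $\hat P$. Typicality gives every home state empirical probability at least $0.85$.

*Setting L.* For an ordinary pair, move mass $\epsilon(s,a)/2$ from $s_-$ to $s_+$. Its bracket in (5) is zero.

For $(u_i,1)$, put $\Lambda_{ij}=\hat P(\{w_1,\dots,w_j\})$ and $\theta=\epsilon(u_i,1)/2$. Typicality gives increments in $[\lambda,3\lambda]$ and $\Lambda_{in}\le\theta\le\hat P(u_i)$. Remove all mass from $w_1,\dots,w_j$, remove $\theta-\Lambda_{ij}$ from $u_i$, and add $\theta$ to $s_+$. The result lies in the ball.

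If $i\notin W$, the bracket is $P'(V)=(\Lambda_{ik}-\Lambda_{ij})_+$. If $i\in W$, the mass removed from $V$ is $\theta-\Lambda_{ij}+\min(\Lambda_{ij},\Lambda_{ik})$, so the bracket is $(\Lambda_{ij}-\Lambda_{ik})_+$.

*Setting B.* For an ordinary pair, raise every entry other than the home entry by its width $\beta$. For $(u_i,1)$, raise $s_+$ and $w_{j+1},\dots,w_n$ by their widths, and lower $w_1,\dots,w_j$ by theirs. In both cases, adjust the home entry so that the total is one.

These changes are allowed. The widths outside the home sum to at most
$$\zeta\big(\sqrt{0.075}+\sqrt{1.5}/10+1/30\big)<\zeta/2,$$
which is below both the width and the mass of the home entry. Also $\sqrt{\hat P(w_l)}\ge2\zeta$, so $\beta(w_l)\le\hat P(w_l)$.

Ordinary pairs again have zero bracket. For the special pair, put $\Lambda_{ij}=2\beta(\{w_1,\dots,w_j\})$. Its increments lie between $0.14\,\zeta/S$ and $0.32\,\zeta/S$, and hence in $[\lambda,3\lambda]$. The bracket equals
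$$\sum_{s'\notin V}\big(\hat P+\beta-P'\big)(s')\quad\text{if }i\in W,\qquad \sum_{s'\in V}\big(P'-\hat P+\beta\big)(s')\quad\text{if }i\notin W.$$
The faults contribute exactly (2), and $s_+$ contributes zero. Every other state in these sums has $\hat P=P'=0$ and contributes $\zeta^2$.

In both settings $P'(s_+|s,a)\ge1/40$ for all pairs, and $P'(u_i|s_+,2)\ge p_0/2$. Therefore $x_{ij}\ge p_0/80$. ∎

**Proof of Theorem 1.** Apply Lemma 2 to the formulation, and choose $z_{ij}\in Q$ with $\Pi z_{ij}=d_{ij}$. The function $f_{W,k}\circ\Pi$ vanishes at $z_{1k}$, so
$$f_{W,k}\circ\Pi=\sum_{g=1}^m\phi_g^{W,k},\qquad\phi_g^{W,k}\ge0\text{ on }Q_g.\tag{6}$$

*Step 1: a short list of supports.* Let $Z$ be the set of points $z_{ij}$ with $G_{W,k}(i,j)=0$. Let $F$ be the smallest face of $Q_g$ containing $Z$.

By (6), $\phi_g^{W,k}$ vanishes on $Z$. Its zero set in $Q_g$ is a face, so it vanishes on $F$. Its values at the points $z_{ij}$ are therefore supported on
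$$R(g,F)=\{(i,j):z_{ij}\notin F\},$$
and this set fits $(W,k)$.

The face $F$ is generated by at most $\ell$ points of $Z$. Indeed, add points one at a time, each outside the face generated so far; the faces form a strictly increasing chain. So, over all columns and constraints, at most $m(n^2+n)^\ell$ sets $R(g,F)$ occur.

*Step 2: a sparse basis.* Fix the $W$ that Lemma 3 gives for this list. Every vector $\big(\phi_g^{W,k}(z_{ij})\big)_{i,j}$ is then nonzero in at most
$$t=\log_2m+(2\ell+1)\log_2S$$
blocks. These vectors are evaluations of affine functions on $\mathbb R^v$, so their span has dimension at most $v+1$. Choose a basis of the span from among them.

*Step 3: counting.* By (6), the span contains the vector $(f_{W,k}(d_{ij}))_{i,j}$ for every $k$. Restricted to any one block, these vectors contain a triangular $n\times n$ matrix with positive diagonal, by (2). So at least $n$ basis vectors are nonzero in each block. Summing over the blocks gives $n^2\le(v+1)t$.

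*Dimension.* $\mathcal D$ contains the occupancy polytope of $\hat P$. Every policy is irreducible under $\hat P$, so that polytope is homeomorphic to the set of policies and has dimension $S(A-1)$. Hence $v\ge S(A-1)$.

*Inequalities.* Suppose the formulation is linear, with slack functions $\sigma_g$. Each piece in (6) is nonnegative on a half-space or its boundary hyperplane, and vanishes at a point of it. On $Q$ it is therefore a nonnegative multiple of $\sigma_g$.

For $1\le i,j\le n$, pair the row $(i,j)$ with the column $(\{i\},j-1)$. This entry of (2) is positive. So some inequality $g(i,j)$ has both a positive multiplier in that column and positive slack at $z_{ij}$.

Suppose $g(i,j)=g(i',j')$ for distinct pairs with $j\le j'$. Then both $G_{\{i'\},j'-1}(i,j)$ and $G_{\{i\},j-1}(i',j')$ are positive. If $i=i'$, then $j\le j'-1$ and the first is zero. If $i\ne i'$, the second is zero because $j'\ge j-1$. Hence the $n^2$ inequalities $g(i,j)$ are distinct. ∎

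**Proof of Theorem 2.** We may assume $v+1\le n^2$. Put $\tau=1/(25n^6)$, and choose lifts $z_{ij}$ of the points $d_{ij}$.

The function $f_{W,k}+2\eta$ is nonnegative on $\mathcal D'$. Define
$$H_{W,k}(i,j)=\frac{f_{W,k}(d_{ij})+2\eta}{\lambda x_{ij}}.$$
For sufficiently small $c_0$, Lemma 1 gives
$$0\le H-G/\lambda\le \frac{e}{\lambda}+\frac{160\eta}{p_0\lambda}\le\tau^2.$$
In particular, $H\le4n$.

Evaluate the $m$ slack functions and the constant function 1 at the points $z_{ij}$, and divide entry $(i,j)$ by $x_{ij}$. Discard zero vectors, and scale the others to have largest entry 1. The resulting nonnegative vectors $\alpha_g$ span a space of dimension at most $v+1$.

By Farkas' lemma and Carathéodory's theorem, each $H_{W,k}$ is a nonnegative combination of at most $v+1$ of these vectors. Every coefficient is at most $4n$.

Call $\alpha_g$ *active* in a column if its coefficient there is at least $\tau$. Say that it *touches* a block if it exceeds $\tau$ somewhere in that block. If $\alpha_g$ is active in $(W,k)$, then $H_{W,k}>\tau^2$ on $\{\alpha_g>\tau\}$, so this set fits $(W,k)$. By Lemma 3, fix $W$ so that every vector active in some column $(W,k)$ touches at most $t=\log_2((m+1)(n+1))$ blocks.

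Among these active vectors, choose a basis of their span with maximum volume. By Cramer's rule, every active vector has coefficients in $[-1,1]$ in this basis. Thus each $H_{W,k}$ is within $n^2\tau$, entrywise, of a combination of basis vectors with coefficients at most $4n^3$ in absolute value.

Fix a block $i$, and let $b_i$ be the number of basis vectors that touch it. Dropping the other basis vectors changes the entries in this block by at most $4n^5\tau$. So the matrix $\big(G_{W,k}(i,j)/\lambda\big)_{j,k}$ is within $6n^5\tau$, entrywise, of a matrix of rank at most $b_i$.

Apply to each row the linear map that sends $(y_0,\dots,y_n)$ to
$$\frac{y_{k+1}-y_k}{(\Lambda_{i,k+1}-\Lambda_{ik})/\lambda}-\frac{y_k-y_{k-1}}{(\Lambda_{ik}-\Lambda_{i,k-1})/\lambda},\qquad1\le k\le n-1.$$
By (2), rows $1,\dots,n-1$ of $G/\lambda$ become the identity matrix. The denominators are at least 1, so the entrywise error is now at most $24n^5\tau<1/n$.

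A matrix this close to the identity is diagonally dominant and hence nonsingular. Therefore $b_i\ge n-1$. Summing over the blocks gives $n(n-1)\le(v+1)t$. ∎

**Proof of Theorem 3.** Index the pairs by $i$ and the next states by $j$. Write $d_i$ for the mass of pair $i$, and $d(j)$ for the mass of state $j$. We first express membership of a distribution $d$ in $\mathcal D$ through the row and column sums of a matrix $0\le X_{ij}\le d_i\gamma_{ij}$.

For intervals $[l_{ij},u_{ij}]\subseteq[0,1]$, take $\gamma=u-l$ and $X_{ij}=d_i(P'_{ij}-l_{ij})$. The conditions are
$$\sum_jX_{ij}=d_i\Big(1-\sum_jl_{ij}\Big),\qquad\sum_iX_{ij}=d(j)-\sum_id_il_{ij}.$$

For $\ell_1$ balls, take $\gamma=\hat P$ and require
$$\sum_jX_{ij}\le d_i\epsilon_i/2,\qquad\Delta_j:=d(j)-\sum_id_i\hat P_{ij}+\sum_iX_{ij}\ge0.$$
These conditions are necessary, by taking $X_{ij}=d_i(\hat P_{ij}-P'_{ij})_+$. They are also sufficient: remove the flow $X_{ij}$, and redistribute the removed flow of each row in proportion to $(\Delta_j)$. This gives (1), because $\sum_j\Delta_j=\sum_{i,j}X_{ij}$.

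Cut $X$ into at most $4S^2A/b^2$ tiles with at most $b$ rows and $b$ columns. In each tile, keep as variables only the row sums $y_i$ and the column sums $y'_j$. By the max-flow min-cut theorem, a tile with these sums exists exactly when $y,y'\ge0$, $\sum y_i=\sum y'_j$, and
$$\sum_{i\in I}y_i-\sum_{j\in J}y'_j\le\sum_{i\in I,\ j\notin J}d_i\gamma_{ij}$$
for all sets $I$ of its rows and $J$ of its columns.

Each tile thus needs at most $2b$ variables and $O(4^b)$ linear inequalities. The conditions on the full row and column sums are linear in these variables and $d$. ∎

**Proof of Theorem 4.** An empirical distribution from $N$ samples has $\ell_1$ error at least $x$ with probability at most $2^Se^{-Nx^2/2}$ (Weissman et al., 2003). So, with probability at least $1-1/T$, all balls contain $P$ at all times. The failure event adds at most 1 to each expected loss.

On the good event, the optimal occupancy measure is feasible for every epoch's LP. Let $\epsilon_t$ and $\mu_t$ be the radii and the true occupancy measure of the epoch containing step $t$. By Lemma 4, the reward gap of $\mu_t$ and each of its excess costs are at most $2T_M\langle\epsilon_t,\mu_t\rangle$.

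The doubling rule allows at most $E=O(SA\iota)$ epochs. Counts at most double within an epoch, so the Cauchy–Schwarz inequality gives
$$\sum_t\epsilon_t(s_t,a_t)=O\big(S\sqrt{AT\iota}\big).$$

Let $f_t$ take values in $[0,1]$ and be fixed at the start of each epoch. By (4), the sum $\sum_t\big(f_t(s_t,a_t)-\langle f_t,\mu_t\rangle\big)$ is a martingale with increments at most $2T_M$ in absolute value, plus boundary terms of total size at most $T_ME$.

Taking $f_t=\epsilon_t/2$ gives
$$\mathbb E\sum_t\langle\epsilon_t,\mu_t\rangle=O\big(S\sqrt{AT\iota}+T_ME\big).$$
Taking $f_t$ to be the reward or a cost shows that the realized and stationary totals differ by at most $2T_M\sqrt T+T_ME$ in expected absolute value. Each expected loss is therefore
$$O\big(T_MS\sqrt{AT\iota}+T_M^2SA\iota\big).$$

If $T\ge T_M^2A\iota$, the first term dominates. Otherwise each loss is at most $T\le T_M\sqrt{AT\iota}$. ∎
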